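# THE ASYMPTOTIC COST OF BOUNDING A FAILURE PROBABILITY IN MONOTONIC SETTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Runs of an increasing computer model with uniform inputs on $[0,1]^d$ enclose its failure probability between two deterministic bounds. This article asks how many runs can be saved, on a given limit state surface, by replacing uniform sampling in the non-dominated set with the best possible design. The dimension $d\ge2$ is fixed and the required gap $\varepsilon$ between the bounds tends to $0$. Without any regularity assumption, the least number of runs is $(\theta_d\,\mathcal C+o(1))\varepsilon^{1-d}$, where $\theta_d$ depends only on $d$ and $\mathcal C$ is an explicit functional of the surface. Designs that do not know the surface come arbitrarily close to this constant. When $\mathcal C>0$, uniform sampling loses a factor that is independent of the surface, equal to $2\pi$ in the plane and of order $d$ in general. The greedy maximin rule loses at most a factor $(d/(d-1))^d\le4$. It also determines the leading constant of the worst-case cost within this factor, in every dimension.

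*Keywords:* limit state surface; monotonicity; sequential design; greedy rule; wet part; quantization

*2010 Mathematics Subject Classification:* Primary 65C05; Secondary 62L05; 60D05

## 1. Introduction

When a costly computer model $g$ is increasing, one run settles the sign of $g$ on a whole orthant. A design of $n$ runs therefore yields bounds $p_n^-\le p\le p_n^+$ on the probability of failure. Bousquet, Klein and Moutoussamy [4] study these bounds when each run is drawn uniformly in the non-dominated set. They prove convergence, and give rates for this design in dimension one. They also point to designs guided by volume reduction [10], and expect these to be harder to analyse.

The closest result on arbitrary designs is due to Bai, Wang, Chen and He [2], and concerns the worst surface. To reach a gap $\varepsilon$, their adaptive grids need at most about $d^d\varepsilon^{1-d}$ runs, while every design needs at least $d\,2^{-d-1}((d-1)!)^{1-d}\varepsilon^{1-d}$. This settles the exponent, but the two constants differ by a factor $e^{\Theta(d^2\log d)}$. General analyses of greedy query rules, such as [7], lose a logarithmic factor.

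A different question is considered here. *On one given surface, how much better than uniform sampling can a design be, and does a simple rule obtain most of the gain?* The benchmark is an oracle that knows the surface and only has to place the runs that certify the bounds.

The answers hold for fixed $d\ge2$ as $\varepsilon\to0$, and involve the surface through a single number $\mathcal S$. If $\mathcal S>0$, the oracle saves a factor of order $d$ that does not depend on the surface. The rule that maximises the guaranteed volume reduction comes within a factor $4$ of the oracle. It also reduces the gap between the two worst-case constants above to a factor $4$.

Some ingredients have precedents. The integral $\mathcal S$ governs the number of Pareto maxima of a random sample, under a monotone curve [5] or a smooth surface [12]. In the plane it appears in the optimal placement of points on a known front [1]. Wet parts come from convex geometry [3, 11], and so does the idea of obtaining semicontinuity from an infimum formula [9]. The constant $\theta_d$ and its bounds are modelled on Zador's quantization theorem [13]. The hardest surface turns out to be the one identified by Elvey Price and Park [6] as the limit shape of random antichains. The main new tool is a sharp bound on the wet part of a monotone set that remains valid when the set varies with the scale.

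Section 2 fixes the notation. Section 3 gives this bound and the cost of the best design. Section 4 treats uniform and greedy sampling, and Section 5 treats the worst case. After a discussion in Section 6, the proofs are gathered in Section 7.

## 2. Framework

Let $d\ge2$, let $\mathbb U=[0,1]^d$, and let $\mu$ be Lebesgue measure. Write $\preceq$ for the coordinatewise order and $[x,z]=\{u:x\preceq u\preceq z\}$. A set $A\subset\mathbb U$ is a *lower set* if $[\mathbf 0,x]\subset A$ for all $x\in A$. Since $\Gamma$ denotes a surface, the notation $t!=\int_0^\infty u^te^{-u}du$ is used for real $t\geq0$.

**Assumption 1.** *The function $g:\mathbb U\to\mathbb R$ satisfies $g(x)\le g(z)$ whenever $x\preceq z$.*

No other assumption is made on $g$. The failure set $\mathbb U^-=\{g\le0\}$ is thus an arbitrary lower set, and $p=\mu(\mathbb U^-)$. After $n$ runs, let $\mathbb U_n^-$ be the union of the boxes $[\mathbf 0,x]$ over the failing runs. Let $\mathbb U_n^+$ be the union of the boxes $[x,\mathbf 1]$ over the safe runs. The non-dominated set $\mathbb U_n=\mathbb U\setminus(\mathbb U_n^-\cup\mathbb U_n^+)$ has volume
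$$V_n=p_n^+-p_n^-,\qquad\text{where } p_n^-=\mu(\mathbb U_n^-),\quad p_n^+=1-\mu(\mathbb U_n^+).$$

**Definition 1.** A *design* chooses each run from the past observations, possibly at random and possibly using $\varepsilon$. Its *cost* is $N(\varepsilon)=\min\{n:V_n\le\varepsilon\}$. The *oracle cost* $N_{\rm or}(\varepsilon)$ is the least size of a set of runs that leaves a non-dominated volume at most $\varepsilon$.

Every design satisfies $N\ge N_{\rm or}$. Only runs of $g$ are counted, and not the effort of choosing them.

The boundary $\Gamma$ of a lower set $A$ in $(0,1)^d$ is a Lipschitz hypersurface. It has an outer unit normal $\nu\succeq\mathbf 0$ almost everywhere.

**Definition 2.** The *Pareto area* of $A$ is
$$\mathcal S(A)=\int_\Gamma(\nu_1\cdots\nu_d)^{1/d}\,d\mathcal H^{d-1}.$$
Write $\mathcal S=\mathcal S(\mathbb U^-)$, $\ \mathcal C=(d-1)!\,(2\mathcal S)^d$ and $\mathcal S_d=\sup_A\mathcal S(A)$.

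**Example 1.** For the test set $\{x_1\cdots x_d\le c\}$ of [4], one has $\mathcal S=c^{1-1/d}\log^{d-1}(1/c)/(d-1)!$. For a finite union of boxes, $\mathcal S=0$.

## 3. Convergence results

### 3.1. Volume of the wet part

For a lower set $A$, put
$$v_A(x)=\mu(A\cap[x,\mathbf 1]),\qquad W(A,s)=\mu\{x\in A:\ v_A(x)\le s\}.$$

**Proposition 1.** *Let $A$ be a lower set.*

**(1)** *If $\beta>\mathcal S(A)$, there is $\delta>0$ such that*
$$W(B,s)\le\beta\,(d!\,s)^{1/d}\tag{1}$$
*for all $s\le\delta$ and all lower sets $B$ with $\mu(A\triangle B)\le\delta$.*

**(2)** *If $\beta>\mathcal S_d$, there is $\delta>0$ such that (1) holds for all $s\le\delta$ and all lower sets $B$. Hence there is $\beta_0=\beta_0(d)$ for which (1) holds without restriction.*

**(3)** *As $s\to0$, $\ W(A,s)/(d!\,s)^{1/d}\to\mathcal S(A)$.*

The freedom in $B$ is essential. The proposition will be applied to the staircases produced by a design, whose own Pareto area is zero.

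### 3.2. Cost of the best design

Let $H=\{x\in\mathbb R^d:\sum x_i=0\}$, with area measure $\mathcal H^{d-1}/\sqrt d$. A *pattern* is a non-empty discrete set $\Lambda\subset H$ that is invariant under a lattice of full rank. Let $m(\Lambda)$ be its number of points per unit area. Let $h(\Lambda)$ be the volume, per unit area, of the points of $\{\sum x_i<0\}$ lying below no point of $\Lambda$. Define
$$\theta_d=\frac1{(d-1)!}\,\inf_\Lambda\ m(\Lambda)\,h(\Lambda)^{d-1}.$$

**Proposition 2.** *One has $\theta_2=1/2$ and*
$$\Big(1-\frac1d\Big)^{d-1}\le\theta_d\le\Big(\big(\tfrac1{d-1}\big)!\Big)^{d-1}.$$

**Theorem 1.** *Under Assumption 1,*
$$\lim_{\varepsilon\to0}\varepsilon^{d-1}N_{\rm or}(\varepsilon)=\theta_d\,\mathcal C.$$
*Moreover, for each $\alpha>0$ there is a deterministic design, using $\varepsilon$ but no prior knowledge of $g$, such that every increasing $g$ satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon^{d-1}N(\varepsilon)\le\theta_d\,\mathcal C+\alpha.$$

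## 4. Sequential sampling

### 4.1. Uniform sampling in the non-dominated set

Let $N_{\rm unif}$ be the cost of the design of [4], in which run $n+1$ is uniform on $\mathbb U_n$.

**Theorem 2.** *Under Assumption 1, almost surely,*
$$\lim_{\varepsilon\to0}\varepsilon^{d-1}N_{\rm unif}(\varepsilon)=u_d\,\mathcal C,\qquad u_d=\frac{d^2}{d-1}\Big(\big(\tfrac1d\big)!\Big)^d.$$

Let $\gamma$ be Euler's constant. Since $((1/d)!)^d\to e^{-\gamma}$, the results above give the following.

**Corollary 1.** *If $\mathcal S>0$, then $N_{\rm unif}/N_{\rm or}\to u_d/\theta_d$ almost surely. This ratio equals $2\pi$ for $d=2$. As $d\to\infty$, it lies between $(1+o(1))\,d$ and $(e^{1-\gamma}+o(1))\,d$, where $e^{1-\gamma}<1.53$.*

### 4.2. The maximin rule

A run at $x$ decreases $V_n$ by at least
$$\psi_n(x)=\min\big\{\mu(\mathbb U_n\cap[\mathbf 0,x]),\ \mu(\mathbb U_n\cap[x,\mathbf 1])\big\},$$
whatever its outcome. The *maximin rule* runs a maximiser of this continuous function. Criteria of this kind were proposed in [10], and a version on grids in [2].

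A cheaper variant draws $M$ independent uniform candidates in $\mathbb U_n$ and runs the one with the largest $\psi_n$. Denote its cost by $N_M$, and the cost of the maximin rule by $N_\infty$. Neither rule uses $\varepsilon$.

**Theorem 3.** *Under Assumption 1, for each $M\in\{1,2,\dots,\infty\}$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{d-1}\,\mathbb E[N_M(\varepsilon)]\le\Big(1+\frac dM\Big)\frac d{d-1}\,\mathcal C.$$

**Corollary 2.** *If $\mathcal S>0$, then*
$$\limsup_{\varepsilon\to0}\frac{N_\infty(\varepsilon)}{N_{\rm or}(\varepsilon)}\le\Big(\frac d{d-1}\Big)^d\le4.$$
*With $M=d$ candidates, the same holds in expectation with twice this bound.*

| Design | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| Oracle | $1/2$ | $[0.44,0.79]$ | $[0.40,0.68]$ | $[0.38,0.62]$ |
| Maximin (upper bound) | $2$ | $1.5$ | $1.25$ | $1.12$ |
| Uniform | $\pi$ | $3.20$ | $4.08$ | $6.75$ |

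TABLE 1: Asymptotic costs in units of $\mathcal C\varepsilon^{1-d}$, evaluated from the formulas above.

## 5. Application: the worst-case number of runs

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 3.** *One has*
$$\mathcal S_d=d^{-1/2}\Big(\frac d{d-1}\Big)^{(d-1)/2}.$$
*Up to null sets, the only maximiser is $\{x:\sum_i\Phi^{-1}(x_i)\le0\}$.*

This is the surface of [6]. In the vocabulary of reliability, it is a linear limit state in the standard normal space. Put $\mathcal C_d=(d-1)!\,(2\mathcal S_d)^d$. By Stirling's formula,
$$\mathcal C_d\sim e^{-1/4}\sqrt{2\pi/d}\;(4d/e)^{d/2}\qquad(d\to\infty).$$

**Theorem 4.** *Let $N^*(\varepsilon)$ be the infimum over all designs of $\sup_g\mathbb E[N(\varepsilon)]$, the supremum being over all increasing $g$. Then*
$$\theta_d\,\mathcal C_d\le\liminf_{\varepsilon\to0}\varepsilon^{d-1}N^*(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{d-1}\sup_gN_\infty(\varepsilon)\le\frac d{d-1}\,\mathcal C_d.$$
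*The two ends differ by a factor at most $(d/(d-1))^d\le4$.*

**Remark 1.** Take $\mathbb U^-=\{\sum x_i\le d/2\}$. Consider a design that runs nodes of the grid of mesh $1/k$ until the sign at every node is known. It must run the two layers of nodes adjacent to $\Gamma$, that is, $(2\mathcal S+o(1))k^{d-1}$ nodes. It leaves $d$ layers of cells undecided, so its gap is $\varepsilon\sim d\mathcal S/k$. Its cost is therefore at least
$$(1+o(1))\,\frac{(d/2)^{d-1}}{(d-1)!}\;\mathcal C\varepsilon^{1-d}.$$
The prefactor is $1$ in the plane, but grows like $d^{-1/2}(e/2)^d$. On this surface, completed grids are exponentially more expensive in $d$ than uniform sampling.

## 6. Discussion

When $\mathcal S>0$, refining the sampling rule saves at most a factor of order $d$ in the limit. Screening $d$ candidates per run already achieves this order. Since costs scale like $\varepsilon^{1-d}$, the corresponding gain on the gap at equal budget is only a factor $1+O(\log d/d)$.

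Several points are not settled here. For $\mathcal S=0$, the theorems only show that the costs are $o(\varepsilon^{1-d})$, and do not compare the designs. The value of $\theta_d$ is found only for $d=2$. The design of Theorem 1 is not shown to converge uniformly in $g$, so the exact worst-case constant remains open, even in the plane. Finally, no estimate is given of how small $\varepsilon$ must be. If (1) held with $\beta=\mathcal S_d$ for all $s$, the upper bound of Theorem 4 would become non-asymptotic.

## 7. Proofs

**Coordinates.** Let $e=\mathbf 1/d$, let $\pi$ be the orthogonal projection onto $H$, and let $K=\pi\mathbb U$. Write $x=y+te$ with $y\in H$. Then $dx=dy\,dt$, where $dy$ is the area of Section 3.2, also denoted $|\cdot|$. Lengths parallel to $e$ are measured by $t$.

The map $x\mapsto\mathbf 1-x$ sends $\mathbb U\setminus A$ to a lower set with the same Pareto area. Statements about the failure side therefore apply to the safe side. Replacing $\emptyset$ by $\{\mathbf 0\}$ changes neither $\mathcal S$ nor $W$, so lower sets may be taken non-empty.

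Let $\hat A=A-\mathbb R_+^d$. A point $x$ lies in $\hat A$ exactly when $x\preceq\mathbf 1$ and $x\vee\mathbf 0\in A$. Define the *depth*
$$D(x)=\sup\{t:x+te\in\hat A\}=d\,\sup_{a\in A}\min_i(a_i-x_i).$$
It is non-increasing, $d$-Lipschitz for the sup norm, and satisfies $D(x+te)=D(x)-t$. Also $\{D>0\}\subset\hat A\subset\{D\ge0\}$.

The vector $q=-\nabla D$ depends only on $y$ and exists for almost every $y$. It belongs to $\Sigma=\{q\succeq\mathbf 0:\sum q_i=d\}$. Put $G(q)=(q_1\cdots q_d)^{1/d}\le1$.

The surface $\{D=0\}$ is the graph of $\sigma(y)=y+D(y)e$. Its normal is $q/\|q\|$, its surface element is $\|q\|\,dy$, and $\Gamma$ is its part in the open cube. Where $\sigma_i(y)<0$ one has $q_i=0$. Almost everywhere on $\{\sigma_i\in\{0,1\}\}$, the normal is the $i$th basis vector. Hence $G(q)=0$ almost everywhere off $\Gamma$, and
$$\mathcal S(A)=\int_KG(q(y))\,dy\le|K|.\tag{2}$$
Lower sets that agree up to a null set have the same $\Gamma$, and hence the same $\mathcal S$.

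**Lemma 1.** *Let $b_1,\dots,b_d>0$ have product $1$. Let $\xi$ be uniform on the simplex $\{w\succeq\mathbf 0:\sum w_i/b_i=1\}$. If $x\in\mathbb U$, $r>0$ and $v_A(x)\le r^d/d!$, then $\mathbb E[D(x+r\xi)]\le0$.*

*Proof of Lemma 1.* The simplex $T=x+\{w\succeq\mathbf 0:\sum w_i/b_i\le r\}$ has volume $r^d/d!$. Let $F$ be its face opposite to $x$. A line of direction $e$ that meets $T$ enters the cone $x+\mathbb R_+^d$, stays in it, and leaves $T$ at a point $u\in F$.

If its chord in $T$ has length $\ell(u)$, then it meets $\hat A\cap(x+\mathbb R_+^d)=A\cap[x,\mathbf 1]$ in length $(\ell(u)+D(u))_+\ge\ell(u)+D(u)$. The projection $\pi$ is affine and injective on $F$. Integrating over these lines gives
$$v_A(x)\ge r^d/d!+|\pi F|\;\mathbb E[D(x+r\xi)].\qquad\square$$

*Proof of Proposition 1.* **(1), (2).** Take any lower sets $B_k$ and any positive $s_k\to0$, and put $r_k=(d!\,s_k)^{1/d}$. Along a subsequence, the closures of the $B_k$ converge in Hausdorff distance to a lower set $B$. Their depths $D_k$ then converge uniformly to the depth $D$ of $B$. Consequently $\mu(B_k\triangle B)\to0$, and $q_k\to q$ weakly-$*$ in $L^\infty(H)$. By contradiction, both statements follow once it is shown that
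$$\limsup_k W(B_k,s_k)/r_k\le\mathcal S(B).\tag{3}$$
(The constant $\beta_0$ then exists because $W\le1$.)

Fix $b$ as in Lemma 1. If $x\in B_k$ lies over $y$ and $v_{B_k}(x)\le s_k$, the lemma gives
$$0\le D_k(x)\le\mathbb E[D_k(x)-D_k(x+r_k\xi)]=:\tau_k(y).$$
The right side is constant along the line over $y$. The wet part therefore has length at most $\tau_k(y)$ on this line. For measurable $E\subset K$,
$$\frac1{r_k}\int_E\tau_k\,dy=\mathbb E\int_0^1\xi\cdot\Big(\int_{E+ur_k\pi\xi}q_k\,dy\Big)du\ \longrightarrow\ \frac1d\int_Eb\cdot q\,dy.$$
This uses the weak-$*$ convergence, the continuity of translations in $L^1$, and $\mathbb E[\xi]=b/d$.

By the inequality of arithmetic and geometric means, $G(q)=\inf_b\,b\cdot q/d$. As $\Sigma$ is compact, finitely many vectors $b$ attain this infimum to within any given $\eta>0$, uniformly in $q$. Partition $K$ according to the best of them, add the bounds, and let $\eta\to0$. With (2), this proves (3).

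**(3).** The upper bound follows from (1). For the lower bound, take $y$ such that $D$ is differentiable at $y$, $G=G(q(y))>0$ and $\sigma(y)\in(0,1)^d$. Let $0<u<G$ and $x=\sigma(y)-ure$.

As $r\to0$, the set $r^{-1}(\hat A-x)\cap\mathbb R_+^d$ converges in volume to $\{w\succeq\mathbf 0:q\cdot w\le u\}$. This follows from differentiability on bounded sets, and monotonicity excludes distant points. The limit has volume $u^d/(d!\,G^d)<1/d!$. So, for $s=r^d/d!$ and small $r$, the wet part over $y$ has length at least $ur$. Fatou's lemma concludes. $\square$

**Patterns on tilted planes.** For $y\in H$, let $\omega(y)=y-(\min_iy_i)\mathbf 1$. This is the lowest point of $\mathbb R_+^d$ over $y$. For $q\in\Sigma$, put $c_q(y)=q\cdot\omega(y)$, so that
$$(\min_iq_i)\,\|y\|\le c_q(y)\le2d\,\|y\|.$$
The highest point over $y$ that is dominated by $z\in\mathbb R^d$ is $z-\omega(\pi z-y)$.

Lift a pattern $\Lambda$ along $e$ to the plane $\{q\cdot x=0\}$. The undominated volume below this plane, per unit area of $H$, is
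$$h_q(\Lambda)=\text{mean over } y\in H\text{ of }\ \min_{z\in\Lambda}c_q(z-y).$$
In particular $h_{\mathbf 1}=h$.

Suppose that all $q_i>0$. The map $J=\operatorname{diag}(q_i/G(q))$ preserves order and volume, and sends $\{q\cdot x=0\}$ onto $H$. It divides depths by $G(q)$, and so multiplies areas by $G(q)$. Thus $\Lambda\mapsto\Lambda_q=\pi J^{-1}\Lambda$ is a bijection of patterns with
$$m(\Lambda_q)=G(q)\,m(\Lambda),\qquad h_q(\Lambda_q)=G(q)\,h(\Lambda).\tag{4}$$
Every pattern therefore satisfies $m\,h_q^{d-1}\ge\theta_d\,(d-1)!\,G(q)^d$. Minimising under this constraint gives, for every $r>0$,
$$h_q(\Lambda)+\frac{r^d}{d!}\,m(\Lambda)\ge\kappa\,G(q)\,r,\qquad\kappa^d=\theta_d\Big(\frac d{d-1}\Big)^{d-1}.\tag{5}$$

*Proof of Proposition 2.* The set $\{c_{\mathbf 1}\le t\}$ has area $t^{d-1}/(d-1)!$. Hence
$$h\ge\int_0^\infty\Big(1-\frac{m\,t^{d-1}}{(d-1)!}\Big)_+dt=\frac{d-1}d\Big(\frac{(d-1)!}m\Big)^{1/(d-1)},$$
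which is the lower bound. For $d=2$, equally spaced points attain it.

For the upper bound, place $n$ independent uniform points in a cubic torus of area $n$. For $t\le cn^{1/(d-1)}$, with $c$ small, the minimum of $c_{\mathbf 1}(z-y)$ exceeds $t$ with probability at most $\exp(-t^{d-1}/(d-1)!)$. This minimum is always $O(n^{1/(d-1)})$, so larger $t$ contribute $o(1)$ to its mean. Thus $m=1$ and
$$\mathbb E[h]\le((d-1)!)^{1/(d-1)}\big(\tfrac1{d-1}\big)!+o(1).\qquad\square$$

*Proof of Theorem 1.* Let $D$ be the depth of $A=\mathbb U^-$.

**Lower bound.** One may assume $\mathcal S>0$. By the theorems of Egorov and Lusin, there is a compact set $E\subset K$, with $\int_EG$ arbitrarily close to $\mathcal S$, such that:

- $\sigma(E)\subset(0,1)^d$;
- $D$ is uniformly differentiable at the points of $E$;
- $q$ is continuous on $E$, and all $q_i\ge\eta$ there, for some $\eta>0$.

Fix $L\ge R\ge1$ and put $s=r^d/d!$. Tile $H$ by half-open cubes of side $Lr$. Let $Q$ be a cube meeting $E$ at $y_Q$, and let $q=q(y_Q)$. The error terms below, as $r\to0$, are uniform in $Q$ and in the finite set $P$ of runs.

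The undominated length of $\hat A$ over $y\in Q$ is
$$U(y)=\min_{z\in P\cap A}D\big(z-\omega(\pi z-y)\big).$$
For small $r$, the points over $Q$ of depth in $[0,Rr]$ lie in $\mathbb U$. Hence $p-p^-\ge\sum_Q\int_Q\min(U,Rr)$, where $p^-$ is the lower bound given by $P$.

Let $z\in P\cap A$ and $\omega=\omega(\pi z-y)$. Since $D(z)\ge0$, one has $D(z-\omega)\ge D(y)-D(y+\omega)$. The last difference is non-decreasing in $\omega$, and equals $q\cdot\omega+o(r)$ when $q\cdot\omega\le Rr$. Therefore
$$\min(U(y),Rr)\ge\min\Big(\min_{z\in P\cap A}c_q(\pi z-y),\,Rr\Big)-o(r).$$
If $y$ is farther than $Rr/\eta$ from $\partial Q$, only the set $P_Q=Q\cap\pi(P\cap A)$ matters on the right.

Add to $P_Q$ a grid of $O((L/R)^{d-1})$ points, and repeat the result periodically. The grid can be chosen so that the resulting pattern $\Lambda$ has $\min_{z\in\Lambda}c_q(z-y)\le Rr$ everywhere. Applying (5) to $\Lambda$ gives
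$$\int_Q\min(U,Rr)+s\,\#P_Q\ \ge\ r|Q|\Big(\kappa G(q)-O\Big(\frac{R^2}{\eta L}+R^{1-d}\Big)-o(1)\Big).$$
Sum over $Q$. Let $r\to0$, then $L\to\infty$, then $R\to\infty$, and finally $\int_EG\to\mathcal S$. Adding the same estimate for the safe side shows that the gap $V$ left by $P$ satisfies
$$V+\frac{r^d}{d!}\,\#P\ge(2\kappa\mathcal S-o(1))\,r,$$
uniformly in $P$. If $V\le\varepsilon$, the choice $r=d\varepsilon/(2(d-1)\kappa\mathcal S)$ yields $\#P\ge(\theta_d\,\mathcal C-o(1))\varepsilon^{1-d}$.

**Upper bound.** Since $N_{\rm or}\le N$, it remains to construct the design. It first runs $\mathbf 0$. If this point is safe the gap is zero, so assume $\mathbf 0\in A$.

Membership of any $x\in\mathbb R^d$ in $\hat A$ can be tested with at most one run, at $x\vee\mathbf 0$. The test certifies the part of $\mathbb U$ below $x$ or above $x$, according to its result. Fix $\eta\in(0,1/4)$ and a large $L$. Tile $H$ by cubes of side $L\varepsilon$, and keep those that meet $K$.

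*Step 1: locating the surface.* Over each vertex, use bisection to find two tested points within length $\varepsilon/L$ of each other, one in $\hat A$ and one outside. The first vertex costs $O(\log(L/\varepsilon))$ runs. Each further vertex costs $O(\log L)$, because $D$ is Lipschitz and a neighbouring vertex can be treated first. For small $\varepsilon$ the total is $O(L^{1-d}\log L)\,\varepsilon^{1-d}$. After this step, the non-dominated length over every point of $K$ is $O(L\varepsilon)$.

*Step 2: fitting planes.* For each cube $Q$, choose $D_Q(x)=a_Q-q_Q\cdot x$ with $q_Q\in\Sigma$, minimising the largest deviation from the estimates of $D$ at the vertices of $Q$. Call $Q$ *regular* if $|D-D_Q|\le5\varepsilon/L$ on $Q$.

Suppose that $D$ is differentiable at $y\in Q$. For small $\varepsilon$, its tangent function at $y$ is within $\varepsilon/L$ of $D$ on $Q$, and so within $2\varepsilon/L$ of the estimates. It is then within $4\varepsilon/L$ of $D_Q$ at the vertices, and hence on $Q$. Thus $Q$ is regular and $q_Q=q(y)+O(L^{-2})$. By bounded convergence, the irregular cubes have total area $o(1)$.

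Put $\tilde q_Q=(1-\eta)q_Q+\eta\mathbf 1$ and $\tilde{\mathcal S}=\sum_Q|Q|\,G(\tilde q_Q)\ge\eta|K|$. Since $G$ is $1/d$-Hölder on $\Sigma$,
$$\limsup_{\varepsilon\to0}\tilde{\mathcal S}\le\mathcal S+O\big((\eta+L^{-2})^{1/d}\big).\tag{6}$$

*Step 3: placing the patterns.* Fix a pattern $\Lambda$ with $h(\Lambda)=1$ and $m(\Lambda)\le(\theta_d+\eta)(d-1)!$. Put $\rho=(1-2\eta)\varepsilon/(2\tilde{\mathcal S})$ and $\Lambda^Q=\rho\Lambda_{\tilde q_Q}$. Over each point of $Q\cap\Lambda^Q$, test the point where $D_Q=6\varepsilon/L$. Over each point of $Q\cap(-\Lambda^Q)$, test the point where $D_Q=-6\varepsilon/L$.

The period cells of $\Lambda^Q$ have diameter $O_\eta(\varepsilon)$. By (4), this step uses at most
$$2\tilde{\mathcal S}\,m(\Lambda)\,\rho^{1-d}\,(1+O_\eta(1/L))\tag{7}$$
runs.

In a regular cube, the first points lie in $\hat A$ and the second lie outside. Also $c_{q_Q}\le c_{\tilde q_Q}/(1-\eta)$. The non-dominated length over $y\in Q$ is therefore at most
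$$\frac{12\varepsilon}L+\frac1{1-\eta}\Big(\min_{z\in Q\cap\Lambda^Q}c_{\tilde q_Q}(z-y)+\min_{z\in Q\cap(-\Lambda^Q)}c_{\tilde q_Q}(y-z)\Big).$$
Each minimum is $O_\eta(\varepsilon)$. Outside a boundary strip of width $O_\eta(\varepsilon)$, it equals the minimum over the whole pattern. By (4), its mean over $Q$ is $\rho\,G(\tilde q_Q)+O_\eta(\varepsilon/L)$.

The irregular cubes contribute $o(\varepsilon)$ by Step 1. The final gap is thus at most
$$\frac{1-2\eta}{1-\eta}\,\varepsilon+O_\eta(\varepsilon/L)+o(\varepsilon).$$
This is below $\varepsilon$ when $L$ is large in terms of $\eta$ and $\varepsilon$ is small. If the gap still exceeds $\varepsilon$, the design continues with the maximin rule.

Now combine Step 1, (6), (7) and $\mathcal S\le|K|$. Taking $\eta$ small and then $L$ large, both independently of $g$, gives $\limsup\varepsilon^{d-1}N\le\theta_d\,\mathcal C+\alpha$. $\square$

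*Proof of Theorem 2.* As in [4], draw independent uniform proposals $Y_1,Y_2,\dots$ in $\mathbb U$, and run only those that are non-dominated. The skipped proposals would not change the dominated sets. Let $A=\mathbb U^-$ and $v=v_A$. Let $F_k$ be the undominated volume of $A$ after $k$ proposals. By Proposition 1 and dominated convergence,
$$\mathbb E[F_k]=\int_A(1-v)^k=\int_0^1k(1-s)^{k-1}W(A,s)\,ds=\Big(\mathcal S\,(d!)^{1/d}\big(\tfrac1d\big)!+o(1)\Big)k^{-1/d}.$$

The Efron–Stein inequality gives $\operatorname{Var}F_k\le k\,\mathbb E[(F_{k-1}-F_k)^2]$. Let $j=\lfloor(k-1)/2\rfloor$ and $x,x'\preceq z\in A$. The points $x$ and $x'$ are both undominated after $k-1$ proposals with probability at most $(1-v(x))^j(1-\mu[x',z])^j$. Integrating over $x'$, then $z$, then $x$ gives
$$\mathbb E[(F_{k-1}-F_k)^2]\le\int_{\mathbb U}(1-u_1\cdots u_d)^j\,du\ \int_Av\,(1-v)^j.$$
The first integral is $O(j^{-1}\log^{d-1}j)$ by [4, Proposition 8]. The second is $O(j^{-1-1/d})$, because $v(1-v)^j=O(1/j)\,(1-v)^{\lfloor j/2\rfloor}$. Hence
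$$\operatorname{Var}(k^{1/d}F_k)=O(k^{-1/2}\log^{d-1}k).$$
Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the perfect cubes $k$. Monotonicity of $F_k$ extends it to all $k$.

The safe side is treated in the same way. The gap $Z_k$ after $k$ proposals thus satisfies, almost surely,
$$k^{1/d}Z_k\to c:=2\mathcal S\,(d!)^{1/d}\big(\tfrac1d\big)!.$$
Proposal $k+1$ is run with conditional probability $Z_k$. By Lévy's conditional Borel–Cantelli lemma, the number of runs among the first $k$ proposals is almost surely
$$(1+o(1))\sum_{i<k}Z_i+O(1)=\Big(\frac{cd}{d-1}+o(1)\Big)k^{1-1/d}.$$
The first $k$ with $Z_k\le\varepsilon$ is $(c^d+o(1))\varepsilon^{-d}$. Therefore $\varepsilon^{d-1}N_{\rm unif}\to c^d\,d/(d-1)=u_d\,\mathcal C$. $\square$

*Proof of Theorem 3.* The lower set $B=\mathbb U\setminus\mathbb U_n^+$ satisfies $\mu(B\triangle\mathbb U^-)\le V_n$. If $x\in\mathbb U_n$, the box $[x,\mathbf 1]$ does not meet $\mathbb U_n^-$. Hence $\mu(\mathbb U_n\cap[x,\mathbf 1])=v_B(x)$, and the symmetric statement holds for $[\mathbf 0,x]$.

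For $\beta>0$, put $s_n=(V_n/2\beta)^d/d!$. Applied to both sides, Proposition 1 gives
$$\mu\{x\in\mathbb U_n:\ \psi_n(x)\le us_n\}\le2\beta\,(d!\,us_n)^{1/d}=u^{1/d}\,V_n\qquad(0\le u\le1)\tag{8}$$
in each of the following cases:

- (a) $\beta=\beta_0$;
- (b) $\beta>\mathcal S$, and $V_n$ is at most a threshold depending on $\beta$ and $g$;
- (c) $\beta>\mathcal S_d$, and $V_n$ is at most a threshold depending only on $\beta$ and $d$.

Let $\zeta_n=\min\{1,(V_n-V_{n+1})/s_n\}$. By (8), the best of $M$ candidates has $\psi_n\le us_n$ with conditional probability at most $u^{M/d}$. Thus, given the past,
$$\mathbb E[\zeta_n\mid\text{past}]\ge\int_0^1(1-u^{M/d})\,du=\frac M{M+d}.$$
For $M=\infty$, (8) shows that $\max\psi_n\ge s_n$, so that $\zeta_n=1$. Moreover, by convexity,
$$V_{n+1}^{1-d}-V_n^{1-d}\ge(d-1)\,V_n^{-d}\,s_n\zeta_n=\frac{d-1}{d!\,(2\beta)^d}\,\zeta_n.$$

Suppose that (8) applies whenever $V_n\le v$, and let $0<v'<v$. Sum the last inequality over the indices $n$ with $v'<V_n\le v$, omitting the final one. The sum of $\zeta_n$ over all these indices is then at most $1+\frac{d!(2\beta)^d}{d-1}v'^{\,1-d}$. Whether $n$ is such an index is determined by the past. Their expected number is therefore at most
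$$\Big(1+\frac dM\Big)\Big(1+\frac{d!\,(2\beta)^d}{d-1}\,v'^{\,1-d}\Big).\tag{9}$$
Use (9) in case (a) until the threshold of (b) is reached. This costs a bounded number of runs in expectation. Then use (9) in case (b) with $v'=\varepsilon$, and let $\beta\downarrow\mathcal S$. $\square$

*Proof of Proposition 3.* Put $z_i=\Phi^{-1}(x_i)$, $f(z)=\prod_i\varphi(z_i)$ and $b_i(x)=\varphi(z_i)f(z)^{-1/d}$. Since $\prod_ib_i=1$,
$$(\nu_1\cdots\nu_d)^{1/d}\le b\cdot\nu/d.$$
Almost every line in direction $i$ meets $\Gamma$ at most once, and $b_i$ tends to $0$ at both ends of such a line. The area formula therefore gives $\int_\Gamma b_i\nu_i=\int_A\partial_ib_i$. Here $\partial_ib_i=-(1-1/d)\,z_i\,f^{-1/d}$, which is integrable. Hence
$$\mathcal S(A)\le\frac{d-1}{d^2}\int_{\Phi^{-1}(A)}\Big(-\sum_iz_i\Big)f^{1-1/d}\,dz\le\frac{d-1}{d^2}\int_{\mathbb R^d}\Big(-\sum_iz_i\Big)_+f^{1-1/d}\,dz.$$
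With $\lambda^2=d/(d-1)$, the function $f^{1-1/d}$ is $\sqrt{2\pi}\,\lambda^d$ times the $\mathcal N(0,\lambda^2I)$ density. The last integral is thus $\sqrt d\,\lambda^{d+1}$, and the bound equals $d^{-1/2}\lambda^{d-1}$.

The second inequality is strict unless $A=\{\sum z_i\le0\}$ up to a null set. For that set, $\nu_i$ is proportional to $1/\varphi(z_i)$. The products $b_i\nu_i$ are then all equal, so the first inequality is an equality too. $\square$

*Proof of Theorem 4.* For the lower bound, apply Theorem 1 to the maximiser of Proposition 3, and use $N\ge N_{\rm or}$. For the upper bound, apply (9) with $M=\infty$ in cases (a) and (c), whose constants do not depend on $g$, and let $\beta\downarrow\mathcal S_d$. The ratio of the two ends is bounded by Proposition 2. $\square$
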